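# Demand-Dependent Bounds for the Weighted Multiple Set Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study weighted set covering in which every element has its own demand, sets may be reused, and the largest set has $d$ elements. Yang and Leung bounded the ratio of a greedy heuristic by the harmonic number $H(d)$ and left open how the bound should depend on the demands. We give a deterministic heuristic with ratio $G^*$, the largest, over all sets, expected maximum of independent mean-one gamma variables whose shapes are the demands in the set. It runs in polynomial time for polynomially bounded demands, and $G^*+\epsilon$ is attainable for arbitrary demands. For $d\ge2$, we have $G^*<H(d)$ unless some $d$-element set has only unit demands. The new bound is always smaller than the rounding bound of Chen, Harris, and Srinivasan. For a fixed common demand $b$, it is $(\ln d+(b-1)\ln\ln d+O(1))/b$, and the coefficient $b-1$ cannot be lowered below $b-2$ unless $NP\subseteq BPP$. Under the same assumption, the bound is optimal up to a logarithmic additive term for every demand profile on which it is large. Finally, we determine the worst-case ratio of the original heuristic for every demand vector up to a triple-logarithmic additive term, and show that computing it exactly is $NP$-hard.

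**Keywords:** set covering; multiple covers; greedy heuristics; worst-case analysis

## 1. INTRODUCTION

We consider the weighted multiple set covering problem (WMSCP) of Yang and Leung [18]. An instance consists of nonempty sets $P_1,\dots,P_n$ with union $\{1,\dots,m\}$, positive weights $c_j$, and positive integer demands $t_i$. With $a_{ij}$ indicating whether $i\in P_j$, the problem is

$$
\text{(WMSCP)}\qquad \min\sum_{j=1}^n c_jx_j
$$

subject to

$$
\sum_{j=1}^n a_{ij}x_j\ge t_i\quad \forall i=1,\dots,m,\qquad x_j\in\{0,1,2,\dots\}\quad\forall j=1,\dots,n.
$$

Its linear relaxation allows any real $x_j\ge0$. We write $T=\sum_i t_i$, $d=\max_j|P_j|$, and $H(d)=\sum_{k=1}^d1/k$. Weights are taken to be rational whenever running times are discussed.

Theorem 2 of [18] states that a greedy heuristic, GH, is within a factor $H(d)$ of the optimum. This is also the classical bound for unit demands. In the job shop application of [18], however, $t_i$ is the number of jobs of type $i$ and need not be small. Yang and Leung suggested that the tight bound for GH might depend on the $t_i$'s, and left its determination open. We address this question both for GH and for polynomial-time heuristics in general.

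In Section 2, we propose a new greedy heuristic and prove our main result, which replaces $H(d)$ by an explicit function of the demands. In Section 3, we compare this function with earlier bounds. It equals $H(d)$ for unit demands, so all our gains come from demands larger than 1. In Section 4, we show that the new bound is nearly optimal whenever it is large, provided that $NP\not\subseteq BPP$. In Section 5, we estimate the worst-case ratio of GH for every demand vector. Section 6 concludes the paper.

## 2. A DEMAND-SENSITIVE GREEDY HEURISTIC

The bound $H(d)$ for weighted set covering is due to Chvátal [5], and Dobson [6] extended it to integer covering programs. Young derived it by sampling sets at the rates given by a fractional cover and keeping those that are still useful (see [9, Appendix B]). Our heuristic applies Raghavan's method of pessimistic estimators [14] to this process with general demands. The proof below does not require any of these results.

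Let $Z_b$ be the average of $b$ independent exponential variables of mean 1. For positive integers $b_1,\dots,b_k$, define

$$
G(b_1,\dots,b_k)=E\Big[\max_{1\le i\le k}Z_{b_i}\Big],
$$

where the $k$ variables are independent. We have $G\ge1$ and $G(1,\dots,1)=H(k)$. Let $G_j$ be the value of $G$ at the demands of the elements of $P_j$, and let $G^*=\max_jG_j$.

Fix a feasible solution $\bar x$ of the relaxation, and let $Y_{i1},Y_{i2},\dots$ $(i=1,\dots,m)$ be independent exponential variables of mean 1. For an integer vector $r$ of residual demands with $0\le r\le t$, put

$$
g_j(r)=E\Big[\max_{i\in P_j}\frac{Y_{i1}+\dots+Y_{ir_i}}{t_i}\Big],
\qquad
\Phi(r)=\sum_{j=1}^n c_j\bar x_j\,g_j(r).
$$

Thus $g_j(t)=G_j$ and $\Phi(0)=0$. An element $i$ is *open* if $r_i>0$, and a set is open if it has an open element. Let $r^k$ be obtained from $r$ by subtracting 1 at every open element of $P_k$. The demand-sensitive greedy heuristic (DGH) is the following.

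- Step 0. Set $x^*=0$ and $r=t$.
- Step 1. If $r=0$, return $x^*$. Otherwise, choose an open set $P_k$ that maximizes $(\Phi(r)-\Phi(r^k))/c_k$.
- Step 2. Increase $x_k^*$ by 1, replace $r$ by $r^k$, and return to Step 1.

**THEOREM 1:** DGH returns a multiple cover $x^*$ with

$$
\sum_{j=1}^n c_jx_j^*\le\sum_{j=1}^n G_j\,c_j\bar x_j .
$$

When $\bar x$ is optimal for the relaxation, its ratio is therefore at most $G^*$, and its running time is polynomial in the input size and $T$. For every $\epsilon\in(0,1)$, the ratio $G^*+\epsilon$ can be achieved deterministically in time polynomial in the input size and $1/\epsilon$.

**PROOF:** Fix $r\ne0$ and an open set $P_j$. For open $i\in P_j$, let $\Delta_j(i)=g_j(r)-g_j(r-e_i)\ge0$, where $e_i$ is the $i$th unit vector.

The number $g_j(r)$ is the expected time until independent Poisson processes of rates $t_i$, $i\in P_j$, have produced $r_i$ arrivals each. Let $\Lambda$ be the sum of $t_i$ over the open elements of $P_j$. Conditioning on the first arrival at an open element gives $g_j(r)=1/\Lambda+\sum_i(t_i/\Lambda)g_j(r-e_i)$. Hence

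$$
\sum_{\text{open }i\in P_j}t_i\Delta_j(i)=1. \tag{1}
$$

Next, for every $k$,

$$
g_j(r)-g_j(r^k)\ge\sum_{\text{open }i\in P_j\cap P_k}\Delta_j(i). \tag{2}
$$

This inequality holds for each outcome of the $Y$'s, before expectations are taken. Indeed, lowering one entry changes a maximum only if that entry is the unique largest one. So at most one term on the right is nonzero, and that term is at most the decrease caused by lowering all the entries together.

Multiply (2) by $\bar x_k$ and sum over $k$. The feasibility of $\bar x$ and (1) give $\sum_k\bar x_k(g_j(r)-g_j(r^k))\ge1$. Since $r^k=r$ when $P_k$ is not open, we obtain

$$
\sum_{\text{open }P_k}\bar x_k\big(\Phi(r)-\Phi(r^k)\big)\ge\sum_{\text{open }P_j}c_j\bar x_j>0 .
$$

The set chosen in Step 1 therefore satisfies $c_k\le\Phi(r)-\Phi(r^k)$. Summing over the at most $T$ iterations bounds the total weight by $\Phi(t)$, as claimed.

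For the running time, note that

$$
g_j(r)=\int_0^\infty\Big[1-\prod_{i\in P_j}\Big(1-e^{-t_iu}\sum_{s<r_i}\frac{(t_iu)^s}{s!}\Big)\Big]du .
$$

Multiplying out one factor at a time expresses the integrand in the functions $u^se^{-vu}$, with integers $0\le s\le T$ and $1\le v\le T$. The coefficients are rational numbers of length polynomial in $T$, and each function integrates to $s!/v^{s+1}$. So $\Phi$ can be evaluated exactly within the stated time.

For large demands, take a basic optimal $\bar x$, which has at most $m$ positive entries. Put

$$
M=\lceil d/\epsilon^2\rceil,\qquad z_j=(\lfloor\bar x_j\rfloor-M)^+,\qquad
t_i'=\min\Big\{t_i,\Big\lfloor\sum_ja_{ij}(\bar x_j-z_j)\Big\rfloor\Big\}.
$$

The vector $\bar x-z$ is feasible for the demands $t'$, and adding $z$ to any multiple cover for $t'$ gives one for $t$. Also, $\min\{t_i,M\}\le t_i'\le m(M+1)$, so DGH runs in polynomial time on $t'$.

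Construct $Z_{t_i'}$ and $Z_{t_i}$ from the same exponential variables. If $t_i'\ne t_i$, their difference has mean 0 and variance $1/t_i'-1/t_i\le1/M$. Thus the expected largest absolute difference within a set is at most $\sqrt{d/M}\le\epsilon$. The resulting cover weighs at most

$$
\sum_jc_jz_j+\sum_j(G_j+\epsilon)c_j(\bar x_j-z_j)\le(G^*+\epsilon)\sum_jc_j\bar x_j.\qquad\square
$$

## 3. BEHAVIOR OF THE NEW BOUND

For unit demands, Hassin and Levin [10] and Gupta, Lee, and Li [9] improved $H(d)$ by terms that vanish as $d$ grows, the latter to $H(d)-\Omega((\ln d)^2/d)$ for fixed $d$. For larger demands, Naszódi and Polyanskii [12] analyzed a greedy rule for unit weights and equal demands.

The closest earlier result is that of Chen, Harris, and Srinivasan [4, Theorem 2.8], which applies to general covering programs. Take $\sigma\in(0,1)$ and $\alpha>-\ln(1-\sigma)/\sigma$. On WMSCP, their randomized rounding uses $P_j$ at most $B_j\bar x_j$ times in expectation, where

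$$
B_j=\alpha+\sum_{i\in P_j}\frac{\alpha\sigma}{e^{\sigma\alpha t_i}(1-\sigma)^{t_i}-1}.
$$

Chekuri and Quanrud [3] obtained the ratio $(\ln d)/b+\ln((\ln d)/b)+O(1)$ when all demands are at least $b$ and $(\ln d)/b$ is large.

**THEOREM 2:**

(a) With at least two arguments, $G$ is strictly decreasing in each of them. Hence $G^*\le H(d)$, and for $d\ge2$ equality holds only if some $d$-element set has only unit demands.

(b) For all demands and all admissible $\alpha$ and $\sigma$, we have $G_j<B_j$ for every $j$.

**PROOF:** (a) When $Z_b$ and $Z_{b+1}$ are built from the same exponential variables, symmetry gives $E[Z_b\mid Z_{b+1}]=Z_{b+1}$. The maximum $W$ of the other variables has a positive density on $(0,\infty)$, so $z\mapsto E[\max\{z,W\}]$ is strictly convex there. The conditional Jensen inequality proves the first assertion. The second follows from $G(1,\dots,1)=H(k)$.

(b) For every real $\alpha$,

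$$
G(b_1,\dots,b_k)\le\alpha+\sum_{i=1}^kE[(Z_{b_i}-\alpha)^+]. \tag{3}
$$

An admissible $\alpha$ exceeds 1. If $N$ is Poisson with mean $bu$, then

$$
Pr[Z_b>u]=Pr[N\le b-1]\le\alpha^{b-1}E[\alpha^{-N}]=\alpha^{b-1}e^{-bu(1-1/\alpha)}.
$$

Integration over $u\ge\alpha$ yields

$$
E[(Z_b-\alpha)^+]\le\frac{e^{-b(\alpha-1-\ln\alpha)}}{b(\alpha-1)} . \tag{4}
$$

Let $v=b(\sigma\alpha+\ln(1-\sigma))>0$. We have $v\le b\sigma(\alpha-1)$, and maximizing over $\sigma$ shows that $v\le b(\alpha-1-\ln\alpha)$. Since $v/(e^v-1)\ge e^{-v}$, the term of $B_j$ for an element of demand $b$ satisfies

$$
\frac{\alpha\sigma}{e^v-1}\ge\frac{\alpha}{b(\alpha-1)}\cdot\frac{v}{e^v-1}\ge\frac{\alpha\, e^{-b(\alpha-1-\ln\alpha)}}{b(\alpha-1)} .
$$

This is strictly larger than the right side of (4), and (3) completes the proof. $\square$

Write $G(b;d)$ for the value of $G$ at $d$ arguments equal to $b$. For example, $G(2;3)=347/216\approx1.61$, while $H(3)\approx1.83$. The number $bd\,G(b;d)$ is the expected number of draws needed to collect $b$ copies of each of $d$ equally likely coupons. By the results of Newman and Shepp [13] and Erdős and Rényi [7], for fixed $b$ and $d\to\infty$,

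$$
G(b;d)=\frac{\ln d+(b-1)\ln\ln d+\gamma-\ln((b-1)!)+o(1)}{b}, \tag{5}
$$

where $\gamma$ is Euler's constant. For every fixed $b\ge2$, this is smaller than both $H(d)$ and the bound of [3] by an amount that tends to infinity.

## 4. LIMITS ON POLYNOMIAL-TIME HEURISTICS

For unit demands, Trevisan [16] proved that the ratio $\ln d-O(\ln\ln d)$ is hard to achieve. For general covering programs, the leading term $(\ln d)/b$ was shown to be necessary in [4]. Here we show that most of the second term of (5) is necessary too. Our reduction combines Feige's multi-prover construction [8] with random sparsification as in [16]. A related reduction for maximum multi-coverage appears in [2].

A *profile* is a vector $\beta=(b_1,\dots,b_d)$ of positive integers in nondecreasing order. An instance *obeys* $\beta$ if every set has at most $d$ elements and its $r$th smallest demand is at least $b_r$ for every $r$ up to its size. Appending an argument cannot decrease $G$. So, by Theorem 2(a), $G^*\le G(\beta)$ on all such instances.

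**THEOREM 3:** Assume $NP\not\subseteq BPP$. For every $\eta\in(0,1]$, there is a $G_0$ for which the following hold, even with unit weights.

(a) If $G=G(b;d)\ge G_0$, no polynomial-time algorithm has ratio $G-(1+\eta)\ln(bG)/b$ on instances with all demands equal to $b$ and sets of at most $d$ elements.

(b) If $G=G(\beta)\ge G_0$, no polynomial-time algorithm has ratio $G-(1+\eta)\ln G$ on instances that obey $\beta$.

Here $b$, $d$, and $\beta$ are constants of the problem. By (5), the coefficient $b-1$ of $\ln\ln d$ cannot be lowered below $b-2$. Moreover, $H(d)/b\le G(b;d)\le H(d)$. Hence, when $b/\ln\ln d\to\infty$ and $b/\ln d\to0$, the ratio $G(b;d)$ is optimal up to an additive $o(1)$.

For the proof, let $f_b(u)=e^{-u}u^{b-1}/(b-1)!$ be the density of $bZ_b$. Let $\mu(b,d)$ be the least $u\ge2b$ with $d f_b(u)\le1$. We shall use

$$
-(\ln f_b)'(u)=1-\frac{b-1}{u},\qquad
\frac{u^{b-1}}{(b-1)!}\le8^be^{u/8}\le e^{u/4}\quad\text{for }u\ge17b. \tag{6}
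$$

**LEMMA 1:** Assume $NP\not\subseteq BPP$. For every $\eta\in(0,1]$, there is a $\lambda_0$ such that, whenever $\mu_0=\mu(b,d)\ge\lambda_0b$, no polynomial-time algorithm has ratio $(\mu_0-(1+\eta)\ln\mu_0)/b$ on unit-weight instances with all demands equal to $b$ and sets of at most $d$ elements.

**PROOF:** A label cover instance is a biregular bipartite graph with sides $U$ and $V$, a label set for each side, and a map $\varphi_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e$ if $\varphi_e$ sends the label of its left end to the label of its right end. We use the following consequence of [1, 8, 15]. For every $\delta\in(0,1/2]$, it is $NP$-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges. This holds with label sets of size at most $L=\delta^{-O(1)}$.

Put

$$
q=\lceil\mu_0\rceil,\qquad \delta=q^{-9},\qquad \mu=\mu_0-(1+\eta)\ln\mu_0,\qquad \mu'=\mu+3 .
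$$

Throughout, $\lambda_0$ is sufficiently large in terms of $\eta$. Then $17b\le\mu'\le q$, $\ln L=O(\ln q)$, and $df_b(\mu_0)=1$. From (6), we get

$$
d f_b(\mu')\ge\mu_0^{1+\eta/2},\qquad d\ge e^{3\mu_0/4}. \tag{7}
$$

*The instance.* There is one set $(u,\sigma)$ for each $u\in U$ and each left label $\sigma$. A random element is generated as follows. Choose $v\in V$ uniformly, and then $q$ independent uniform edges $e_1,\dots,e_q$ at $v$, with left ends $u_1,\dots,u_q$. We call this choice a *star*. Also choose a uniformly random map $h$ from right labels to $\{1,\dots,q\}$. The element belongs to $(u,\sigma)$ if $u=u_s$ and $h(\varphi_{e_s}(\sigma))=s$ for some $s$. It belongs to a given set with probability at most $1/|U|$.

Generate $m_0=\lfloor d|U|/2\rfloor$ elements independently, each with demand $b$. Then delete all elements of the sets that have more than $d$ elements.

Suppose a labeling satisfies all edges. Take, for every $u$, the set given by its label $b$ times. An element whose map $h$ sends the label of $v$ to $s$ is covered by the set taken at $u_s$. So the optimum is at most $b|U|$.

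From now on, suppose every labeling satisfies at most a fraction $\delta$ of the edges. Fix a nonnegative integer vector $x$ with total at most $\mu|U|$, and let $X_u$ be the multiset of labels that it selects at $u$.

*Most stars are good.* Call a star *good* if the images $\varphi_{e_s}(X_{u_s})$ are pairwise disjoint. Call $u$ *light* if $|X_u|\le q^3$. By Markov's inequality, some $u_s$ fails to be light with probability at most $1/q$.

For $s\ne s'$, let $\rho$ be the probability that $u_s$ and $u_{s'}$ are light and their images meet. Label each left vertex $u$ by a random member of $X_u$. Independently, label each right vertex by choosing a random incident edge and projecting a random member of the multiset at its left end. Use arbitrary labels where a multiset is empty. The expected fraction of satisfied edges is at least $\rho/q^6$, so $\rho\le q^6\delta$. A star thus fails to be good with probability at most $1/q+q^8\delta=2/q$.

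*The chance of a shortfall.* Condition on a good star, and let $K=\sum_s|X_{u_s}|$ and $\nu=K/q$. The coverage of the element is at most $\sum_\ell w_\ell\xi_\ell$. Here $\ell$ ranges over the distinct projected labels, the $w_\ell$ are their multiplicities and sum to $K$, and the $\xi_\ell$ are independent Bernoulli variables with mean $p=1/q$. We claim that, if $\nu\le\mu'$,

$$
Pr\Big[\sum_\ell w_\ell\xi_\ell<b\Big]\ge e^{-3}f_b(\mu')\,e^{(\mu'-\nu)/2}. \tag{8}
$$

Let $K_1$ labels have multiplicity 1 and $K_2$ have larger multiplicity. Put $K'=q\mu'$ and $w=K'-K_1$. Then $K_1+K_2\le K'-w/2-(K'-K)/2$. Since $(1-p)^{K'}\ge e^{-\mu'-2}$, we have

$$
(1-p)^{K_1+K_2}\ge e^{-\mu'-2}\,e^{pw/2}\,e^{(\mu'-\nu)/2}. \tag{9}
$$

If $w>K'/2$, then $e^{pw/2}\ge e^{\mu'/4}$. By (6) and (9), the event that all $\xi_\ell$ vanish already gives (8).

If $w\le K'/2$, consider the event that exactly $b-1$ variables equal 1, all at labels of multiplicity 1. Using $1-z\ge e^{-2z}$ on $[0,3/4]$, we find

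$$
\binom{K_1}{b-1}p^{b-1}\ge\frac{\mu'^{\,b-1}}{(b-1)!}\Big(1-\frac{w+b}{K'}\Big)^{b-1}\ge\frac{\mu'^{\,b-1}}{(b-1)!}\,e^{-pw/2-1}.
$$

Multiplying this by (9) proves (8).

Now average over stars. We have $e^{z/2}\ge z$ and $E[\nu]\le\mu$, and therefore

$$
E\big[(\mu'-\nu)^+\mathbf 1_{\text{good}}\big]\ge\mu'-\mu-2\mu'/q\ge1 .
$$

So $x$ fails to meet the demand of a random element with probability at least $\theta=e^{-3}f_b(\mu')$.

*All solutions at once.* By (7), $\theta m_0\ge\mu_0^{1+\eta/2}|U|/61$. By the Chernoff bound, $x$ fails on at most $\theta m_0/2$ of the generated elements with probability at most $e^{-\theta m_0/8}$. With $N=\lfloor\mu|U|\rfloor$, the number of choices of $x$ is at most

$$
\binom{L|U|+N}{N}\le(e(L+1))^{N}=e^{O(q\ln q)|U|}.
$$

Hence, with probability at least $0.9$, every such $x$ fails on more than $\theta m_0/2\ge|U|$ elements.

Before deletion, the size $S$ of a set is binomial with mean at most $d/2$. Thus

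$$
E[S\mathbf 1_{S>d}]\le2^{-d}E[S2^S]\le d(\sqrt e/2)^d .
$$

By (7), the expected number of deleted elements is at most $|U|Ld(\sqrt e/2)^d\le|U|/10$. With probability at least $0.9$, at most $|U|$ elements are deleted. So, with probability at least $0.8$, no multiple cover has weight at most $\mu|U|$.

An algorithm with ratio $\mu/b$ would distinguish the two cases and place $NP$ in $BPP$. (An instance with an element in no set is rejected at once.) $\square$

**PROOF OF THEOREM 3:** For $u\ge2b$ and $v\ge0$, (6) gives $f_b(u+v)\le f_b(u)e^{-v/2}$. Consequently,

$$
E[(bZ_b-u)^+]=\int_0^\infty v f_b(u+v)\,dv\le4f_b(u). \tag{10}
$$

By (3) and (10), $bG(b;d)\le\mu(b,d)+4$. Lemma 1 with $\eta/2$ in place of $\eta$ now gives (a).

For (b), let $N_b$ count the entries of $\beta$ that are at most $b$. Let $\lambda$ be the maximum of $\mu(b,N_b)/b$ over the values $b$ occurring in $\beta$. For each such value, $N_bf_b(b(\lambda+2))\le e^{-b}$. Taking $\alpha=\lambda+2$ in (3) and using (10), we obtain

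$$
G(\beta)\le\lambda+2+\sum_{b\ge1}\frac{4e^{-b}}{b}<\lambda+4 .
$$

Choose $b$ attaining $\lambda$. Instances with all demands equal to $b$ and sets of at most $N_b$ elements obey $\beta$. On them, Lemma 1 excludes the ratio $\lambda-(1+\eta/2)\ln(b\lambda)/b$. Since $b\lambda\le\lambda^b$, this ratio is at least $\lambda-(1+\eta/2)\ln\lambda$. For large $G_0$, that exceeds $G(\beta)-(1+\eta)\ln G(\beta)$. $\square$

## 5. THE ORIGINAL GREEDY HEURISTIC UNDER GIVEN DEMANDS

GH repeatedly selects a set with the least weight per open element, and uses it until one of these elements is no longer open. Let $R(t,d)$ be the supremum of its ratio over all instances with demand vector $t$ and sets of at most $d$ elements, with ties broken arbitrarily. Yang and Leung [18] proved $R(t,d)\le H(d)$. Their example, with demands in nonincreasing order, gives $R(t,m)\ge\sum_it_i/(it_1)$.

We first reduce the question to one family of instances. For $y\in\mathbb R_+^m$ and a nonempty set $S$, let $y_{(r)}(S)$ be the $r$th largest value of $y$ on $S$, and put

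$$
c_y(S)=\max_{1\le r\le|S|}r\,y_{(r)}(S).
$$

Let $OPT_y$ be the optimum for demands $t$ when every nonempty set $S$ with $|S|\le d$ is available at weight $c_y(S)$. The function $c_y$ is monotone under inclusion. Also, $c_y(S)\le c$ whenever the elements of $S$ can be put in distinct *slots* $1,2,\dots$ so that an element in slot $r$ has $y$-value at most $c/r$.

**LEMMA 2:**

$$
R(t,d)=\max_{y\ge0,\;y\ne0}\frac{\sum_it_iy_i}{OPT_y}.
$$

**PROOF:** We use the prices of [5, 18]. Divide the weight of each set used by GH equally among its open elements, and let $y_i$ be the last price paid by $i$. Prices never decrease, so GH spends at most $\sum_it_iy_i$.

Consider the $r$ elements of $P_j$ with the largest $y$-values. All of them are open in the first iteration that completes one of them. The price in that iteration is at most $c_j/r$ and at least $y_{(r)}(P_j)$. Hence $c_j\ge c_y(P_j)$, and the optimum is at least $OPT_y$.

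Conversely, let $y>0$ and take the instance with weights $c_y$. If $W$ is the set of open elements, then $c_y(S)\ge|S\cap W|\min_{i\in W}y_i$. So GH may select the singletons in nondecreasing order of $y$, spending $\sum_it_iy_i$. Finally, the quotient is continuous and invariant under scaling on nonzero $y\ge0$. Its supremum over positive $y$ is thus the stated maximum. $\square$

The relevant feature of $t$ is

$$
\kappa=\kappa(t)=\max_i\frac1{t_i}\sum_{k:\,t_k\le t_i}t_k .
$$

It equals $m$ for equal demands and is less than 2 when $t_i=2^i$.

**THEOREM 4:** There is an absolute constant $C$ such that, for all $t$ and $d$,

$$
H(\min\{d,\lfloor\kappa\rfloor\})-\tfrac12\le R(t,d)\le\min\big\{H(d),\ \ln\kappa+\ln\ln\ln(\kappa+16)+C\big\}.
$$

**PROOF:** For the lower bound, let $k=\min\{d,\lfloor\kappa\rfloor\}$. We may assume $k\ge2$. Let element $i$ attain $\kappa$, and put $N=t_i$. We use McNaughton's wrap-around rule [11]. List the elements of demand at most $N$, starting with $i$. Write each of them as many times as its demand, row by row, in an array with $N$ columns. Keep the elements that lie entirely in the first $k$ rows.

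The first $k-1$ rows are full. Each element occupies at most two adjacent rows and appears at most once in any column. Give a kept element the value $y=1/r$, where $r$ is its last row, and give all other elements the value 0. Every column is a set of weight at most 1, so $OPT_y\le N$. On the other hand,

$$
\sum_it_iy_i\ge N\Big(1+\sum_{r=2}^{k-1}\frac1{r+1}\Big)=N\big(H(k)-\tfrac12\big).
$$

For the upper bound, fix $y>0$ and an integer $s\ge2\kappa$. Divide the elements into classes according to $\lceil\log_2y_i\rceil$. In each class, call the $s$ elements of largest demand *major* (all of them if there are fewer).

By the definition of $\kappa$, removing the largest demand from any group of elements removes at least a fraction $1/\kappa$ of the group's total demand. So the elements that are not major carry at most a fraction $e^{-s/\kappa}$ of the demand of each class. They therefore carry at most a fraction $2e^{-s/\kappa}$ of $\sum_it_iy_i$.

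Let $S$ be a set with $c_y(S)=c$. It has fewer than $s$ elements with $y_i>c/s$, and their values sum to at most $cH(s)$. Its remaining major elements number at most $s$ per class, so their values sum to at most $c(1+1+\frac12+\frac14+\cdots)=3c$. Summing over an optimal cover gives

$$
(1-2e^{-s/\kappa})\sum_it_iy_i\le(H(s)+3)\,OPT_y .
$$

Take $s=\lceil\kappa(2+\ln\ln(\kappa+16))\rceil$. Then $2e^{-s/\kappa}\le0.28/\ln(\kappa+16)$ and $H(s)\le\ln\kappa+\ln\ln\ln(\kappa+16)+O(1)$. Lemma 2 gives the second upper bound, and the first is that of [18]. $\square$

Thus $H(d)$ is tight to within $1/2$ for every $t$ with $\kappa\ge d$, while GH has a bounded ratio for all $d$ whenever $\kappa$ is bounded. Equal demands give $R(t,m)\le H(\kappa)$, so the lower bound is sharp up to an additive constant. The next theorem shows that the upper bound is too.

**THEOREM 5:**

(a) There are demand vectors with arbitrarily large $\kappa$ for which $R(t,m)\ge\ln\kappa+\ln\ln\ln\kappa-O(1)$.

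(b) $R(t,2)=H(2)$ if and only if two disjoint nonempty groups of elements have the same total demand. Hence computing $R(t,d)$ from demands given in binary is $NP$-hard.

The proof is given in the Appendix.

## 6. CONCLUDING REMARKS

We have replaced the bound $H(d)$ for WMSCP by a demand-dependent bound that a deterministic heuristic attains. Where the new bound is large, it is optimal up to a logarithmic additive term unless $NP\subseteq BPP$. We have also answered the question of Yang and Leung about GH, exactly through Lemma 2 and in closed form up to a triple-logarithmic term through Theorem 4. The two heuristics respond very differently to a common demand $b$. When $m\ge d$, the worst-case ratio of GH stays within $1/2$ of $H(d)$, whereas for fixed $b$ the bound for DGH is asymptotic to $(\ln d)/b$.

For unit demands, we do not improve on [9, 10], and Theorem 3 says nothing when $G$ is small. For a fixed common demand, a gap of $(1+o(1))(\ln\ln d)/b$ remains between Theorems 1 and 3.

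## APPENDIX

**PROOF OF THEOREM 5:** (a) Let $u\ge2$ be a power of 2, and put

$$
B=2^u,\qquad J=B-1,\qquad Q=B^J,\qquad K=BQ .
$$

For an integer $r$, let $w_r=u2^{r\bmod u}/J$. Any $u$ consecutive $w_r$'s sum to $u$.

Fix a large $\ell$. For $a=1,\dots,\ell+J$, level $a$ has $N_a=JB^a$ sets. Each has slots $1,\dots,uK$, and slot $r$ accepts an element of $y$-value at most $B^{-a}/r$. Each such set will have weight at most $B^{-a}$, so these sets weigh at most $(\ell+J)J$ in total. In every set, reserve the slots in $(K/B^j,uK/B^j]$ for $j=1,\dots,J$. These ranges are disjoint and lie in $[1,K]$.

For each $a\le\ell$, create two kinds of elements.

- For every unreserved $r\le K$, create an element with demand $N_a$ and value $B^{-a}/r$.
- For every $r\in(K,uK]$, create an element with demand $N_a(1+Jw_r)$ and value $B^{-a}/(r+Q)$.

Put each element in slot $r$ of every set of level $a$. For each $j=1,\dots,J$, put an element of the second kind also in slot $\lceil r/B^j\rceil$ of $N_aw_r$ sets of level $a+j$. This slot is reserved, and it accepts the element because $B^j\lceil r/B^j\rceil\le r+Q$. The $B^j$ elements sent to the same slot need $N_aB^j=N_{a+j}$ sets in total, so they fit exactly. All demands are met, and $OPT_y\le(\ell+J)J$.

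We now bound the contribution of one level to $\sum_it_iy_i$. The reciprocals in each reserved range sum to at most $\ln u$. So the first kind contributes at least $J(\ln K-J\ln u)$. Grouping the second kind into runs of $u$ consecutive indices shows that it contributes at least

$$
J(J+1)\sum_{r=K+1}^{uK}\frac1{r+2Q}\ge JB\Big(\ln u-\frac{3Q}{K}\Big)=J(B\ln u-3).
$$

The total is at least $J(\ln K+\ln u-3)$. For large $\ell$, Lemma 2 yields $R(t,m)\ge\ln K+\ln u-4$.

It remains to bound $\kappa$. Fix $\tau>0$. Demands of the first kind that are at most $\tau$ sum to at most $2K\tau$. An element of the second kind with $g=au+(r\bmod u)$ has demand in $[uJ2^g,2uJ2^g]$, and at most $K$ elements share a value of $g$. Those with demand at most $\tau$ thus have total demand at most $4K\tau$. Hence $\kappa\le6K$.

Since $\ln\ln K\le2u$, the claimed inequality follows. As $u\to\infty$, the ratio is unbounded, so Theorem 4 forces $\kappa\to\infty$.

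(b) Suppose $A$ and $A'$ are disjoint nonempty groups with the same total demand $N$. Put $y=1$ on $A$, $y=1/2$ on $A'$, and $y=0$ elsewhere. Then $N$ pairs of weight 1, together with singletons of weight 0, meet all demands. As $\sum_it_iy_i=3N/2$, we get $R(t,2)=3/2$.

Conversely, suppose $y$ attains $3/2$ in Lemma 2, and let $x$ attain $OPT_y$. Equality must hold throughout

$$
\sum_it_iy_i\le\sum_Sx_S\sum_{i\in S}y_i\le\frac32\sum_Sx_Sc_y(S).
$$

So every element with $y_i>0$ is covered exactly $t_i$ times, and every used set of positive weight $c$ is a pair with values $c$ and $c/2$. Split the elements with $y_i>0$ by the parity of $\lfloor\log_2y_i\rfloor$. Each such pair has one element in each group, so the two groups have the same total demand. Deciding whether two such groups exist is the equal-subset-sum problem, which is $NP$-complete [17]. $\square$
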